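# The homology embedding of every surface is sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

The homology embedding sends each edge of a complex to its coordinates in an orthonormal basis of harmonic 1-forms. Chen and Meilă showed that, for a sparsely glued connected sum, a rotation brings this embedding close to a union of low-dimensional coordinate subspaces. They also observed this behavior on surfaces that are not sparsely glued. We prove that in dimension two no hypothesis is needed, provided the subspaces may overlap. For every closed oriented Riemannian surface and every $s$, there is an orthonormal harmonic basis in which the $s$ largest coordinates at each point carry all but a fraction $s^{-1+o(1)}$ of the total energy. The bound is independent of the genus and of the metric, and its exponent is optimal. It also holds for all weighted graphs and all weighted planar complexes. In dimension $d\ge3$ it fails in every degree $1\le k\le d-1$: a positive fraction of all coordinates may be needed.

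## 1 Motivation

The null space of the graph Laplacian has an orthonormal basis in which each vertex has one non-zero coordinate. This is the starting point of spectral clustering. Methods based on the null space of the 1-Laplacian look for a similar structure. Harmonic clustering [8, 9] fits a union of low-dimensional subspaces to the embedded edges, and Chen and Meilă [6] search for a decoupled basis by independent component analysis (ICA). However, a non-zero harmonic form on a connected surface cannot vanish on an open set, and a generic subspace has no approximately sparse basis. It is therefore unclear that there is anything to find.

The existing explanations assume that the space is already close to falling apart. We show that sparsity is a property of all surfaces, including those that have no thin neck, and we determine its rate (Section 4). Section 5 draws consequences for subspace identification and visualization. All proofs are in the Supplement.

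## 2 Background in Hodge theory and electrical networks

**Weighted complexes.** Consider a finite simplicial or cubical 2-complex with edge set $E$, boundary matrices $B_1,B_2$, and positive diagonal weight matrices $W_0,W_1,W_2$. Its 1-Laplacian is
$$\mathcal L_1=A_1^\top A_1+A_2A_2^\top,\qquad A_\ell=W_{\ell-1}^{-1/2}B_\ell W_\ell^{1/2}.$$
The null space $\mathcal H$ has dimension $\beta$, the first Betti number. It is the orthogonal complement of the two mutually orthogonal spaces
$$\mathcal G=W_1^{1/2}\operatorname{im}B_1^\top,\qquad \mathcal B=W_1^{-1/2}\operatorname{im}B_2 .$$
We write an orthonormal basis of $\mathcal H$ as a matrix $Z\in\mathbb R^{E\times\beta}$. Its rows $Z_e$ form the *homology embedding*.

**Network spaces.** A connected multigraph $(V,E)$ with conductances $c_e>0$ has the gradient $(Df)_e=\sqrt{c_e}\,(f(e^+)-f(e^-))$. We call $\operatorname{im}D$ a *network space*. Disconnected graphs give the same class, since their components can be joined at a vertex. The class is closed under positive rescaling of coordinates, projection to a coordinate subspace (edge deletion), and intersection with a coordinate subspace (edge contraction).

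For a non-empty set $K\subseteq V$, the *terminal space* is $\{Df: f\text{ is harmonic on }V\setminus K\}$. Network spaces are the case $K=V$.

**Hodge pairs.** A *Hodge pair* consists of two orthogonal network spaces $\mathcal G,\mathcal B\subseteq\mathbb R^E$. Its harmonic space is $(\mathcal G\oplus\mathcal B)^\perp$.

Call a complex *coherent* if its 2-cells can be oriented so that each row of $B_2$ has at most one entry $+1$ and at most one entry $-1$. Triangulated oriented surfaces, with or without boundary, are coherent. A coherent complex defines a Hodge pair: $\mathcal B$ comes from the dual graph, with one extra vertex standing for all missing 2-cells.

**Harmonic forms.** Manifolds are connected and smooth. On a closed oriented Riemannian manifold, the counterpart of $Z$ is an $L^2$-orthonormal basis $(z_1,\dots,z_\beta)$ of harmonic $k$-forms. We put $Z(p)=(|z_1(p)|,\dots,|z_\beta(p)|)$. For 1-forms on a surface, harmonicity and the measures $|z_i|^2\,dA$ depend only on the conformal class.

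## 3 Definitions, theoretical/algorithmic aims, and prior works

**Definitions.** For $y\in\mathbb R^\beta$ and an integer $s\ge1$, let $\sigma_s(y)$ be the sum of the squares of all but the $s$ entries largest in absolute value. This is the squared distance from $y$ to the union of the coordinate subspaces of dimension at most $s$. For complexes and manifolds respectively, define
$$\operatorname{err}_s(Z)=\frac1\beta\sum_{e}\sigma_s(Z_e),\qquad \operatorname{err}_s(Z)=\frac1\beta\int_M\sigma_s(Z(p))\,dp .$$
This is the fraction of the energy lost by keeping $s$ coordinates per point.

We also use the convex contrast
$$\phi_s(y)=\min_{x\in\mathbb R^\beta}\big\{\|y-x\|_2^2+\|x\|_1^2/s\big\},$$
and define $J_s(Z)$ by replacing $\sigma_s$ with $\phi_s$. Since $\sigma_s(x)\le\|x\|_1^2/s$, we have $\operatorname{err}_s\le2J_s$. The letters $C,c$ denote positive absolute constants that may change from line to line.

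**Theoretical aim.** A surface of genus $g$ is a connected sum of $g$ tori. If its embedding decomposes accordingly, then $\operatorname{err}_2(Z)$ is small for some basis $Z$. We ask what remains true for an arbitrary metric. In particular, does $\min_Z\operatorname{err}_s(Z)$ tend to zero as $s\to\infty$, uniformly over all surfaces?

**Algorithmic aim.** An eigensolver returns an arbitrary orthonormal basis $Y$. We want a criterion, computed from $Y$ alone, whose optimal rotation is guaranteed to be sparse.

**Prior works.** Ebli and Spreemann [8] observed the subspace structure, and Grande and Schaub [9] established it for bouquets of spheres. The perturbation theorem of [6] assumes a sparse gluing, and its bound depends on the eigengaps of the summands. Buser, Makover, Muetzel and Silhol [4] localize harmonic forms when a geodesic is short. Anné and Takahashi [1] study manifolds of which one part collapses.

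The closest unconditional results concern projections. For a network on $n$ vertices, take the entrywise absolute value of the projection onto its network space. Schild, Rao and Srivastava [16] bounded its spectral norm by $O(\log^2n)$, and Gurel-Gurevich, Nachmias and Sachdeva [10] obtained the optimal $O(\log n)$. These bounds grow with the size of the network, and they do not concern bases. Our Lemma S1 adapts the heat-flow argument of [10], adding a truncation and a minimax step. We know of no earlier sparsity bound for orthonormal harmonic bases that is uniform over surfaces.

## 4 Main result: sparsity without a connected sum hypothesis

Write
$$\varepsilon(s)=s^{-1+C\frac{\log\log\log s}{\log\log s}}=s^{-1+o(1)} .$$
The next two theorems hold for suitable absolute constants $C$ and $s_0$.

**Theorem 1.** *Let $M$ be a closed oriented Riemannian surface of positive genus, and let $s\ge s_0$. There is an orthonormal basis $Z$ of the harmonic 1-forms on $M$ such that*
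$$\operatorname{err}_s(Z)\le\varepsilon(s).$$

Thus $\epsilon^{-1-o(1)}$ coordinates per point retain a fraction $1-\epsilon$ of the energy, however large the genus. No bound on curvature, injectivity radius or eigengap is assumed. The discrete counterpart allows arbitrary positive weights.

**Theorem 2.** *Let $s\ge s_0$ and $\beta\ge1$. The null space of $\mathcal L_1$ has an orthonormal basis with $\operatorname{err}_s(Z)\le\varepsilon(s)$ in each of the following cases:*

1. *the complex is coherent and $|E|\le\beta\exp\big(4(\log\log s)^2\big)$;*
2. *the complex is a graph;*
3. *the complex is embedded in the plane.*

*In the third case one can achieve $\operatorname{err}_s(Z)\le C(\log s)^4/s$.*

The third case includes the cubical complex of a thresholded image, at any resolution. The next two statements show that Theorem 1 has the right exponent and the right dimension.

**Proposition 3.** *For every $s\ge1$ there is a closed oriented hyperbolic surface on which every orthonormal basis of harmonic 1-forms has $\operatorname{err}_s(Z)\ge 1/(4s+2)$.*

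Together with Theorem 1, this gives
$$\sup_M\,\min_Z\,\operatorname{err}_s(Z)=s^{-1+o(1)} .$$
The case $s=2$ shows that the splitting into tori does require a hypothesis.

**Proposition 4.** *For all $d\ge3$ and $b\ge1$ there is a closed oriented Riemannian $d$-manifold with the following property. For each $1\le k\le d-1$ we have $\beta_k\ge b$, and every orthonormal basis of harmonic $k$-forms satisfies*
$$\operatorname{err}_s(Z)\ge1-7\sqrt{s/\beta_k}\qquad\text{for all }s.$$
*For $d=3$ the manifold is the connected sum of $b$ copies of $\mathbb S^1\times\mathbb S^2$.*

**Outline of the proof.** Network spaces have sparse projections and sparse orthonormal bases. The difficulty is that $\mathcal H$ is the complement of *two* such spaces, and orthonormalizing in a complement can destroy sparsity. We proceed in three steps.

1. Deform the weights until most of $\mathcal G$ and $\mathcal B$ can be removed by contracting and deleting edges.
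2. Move what remains of $\mathcal G\oplus\mathcal B$ onto coordinates that are almost orthogonal to it. One block Householder transformation does this, and its other columns form a harmonic basis.
3. Carry this basis back along the deformation by Kato's parallel transport [11].

The generator of the transport is linear in network projections, which keeps the loss down to $s^{o(1)}$. Supplement A proves Theorem 2. Supplement B deduces Theorem 1 using two meshes of very different resolutions.

## 5 Applications: subspace identification, visualization, and point clouds

**Subspace identification.** When $\beta>s$, our proofs give the stronger bound $2J_s(Z)\le\varepsilon(s)$. Hence, in the settings of Theorems 1 and 2, every global minimizer $O$ of $J_s(YO)$ over the orthogonal group satisfies $\operatorname{err}_s(YO)\le\varepsilon(s)$. This is a guarantee for an ICA-type criterion that assumes no independent sources. It does not assert that a local optimizer finds the minimizer.

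**Visualization.** Let $\Omega_i$ be the set of points at which the $i$-th coordinate is kept. For every probability measure $\rho$ on $M$,
$$\frac1\beta\sum_i\rho(\Omega_i)\le\frac s\beta,\qquad \frac1\beta\sum_i\int_{M\setminus\Omega_i}|z_i|^2=\operatorname{err}_s(Z).\tag{1}$$
So on any surface of genus $g$, in a suitable basis, 99% of the forms have 99% of their energy on a fraction $O(1/g)$ of the area.

**Point clouds.** The function $\sqrt{\operatorname{err}_s}$ is 1-Lipschitz for the norm $\|\cdot\|_F/\sqrt\beta$, so Theorem 1 passes to consistent estimators. Specifically, suppose that after a rotation the estimated rows equal $\sqrt{w_e}\,(z_i(t_e))_i$ up to a vanishing Frobenius error, where $t_e$ is a unit tangent vector at a point $p_e$. Suppose also that $\sum_ew_e\delta_{p_e}$ converges weakly to a measure bounded by $\kappa\,dA$. Then the limit superior of their error is at most $\kappa\varepsilon(s)$.

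## 6 Conclusion

The homology embedding of every closed oriented surface lies near a union of coordinate subspaces whose dimension depends only on the desired accuracy. We have found the optimal exponent in this dependence and shown that no such bound exists in higher dimensions.

Our basis depends on $s$, its elements need not be integral classes, and the constants are not optimized. We leave open whether one basis can serve all $s$, whether the factor $s^{o(1)}$ is necessary, and whether the size restriction in Theorem 2(1) can be removed.

---

# Supplementary Material

## A Proof of the discrete bound (Theorem 2)

In Supplements A and B, $s$ is large and $\beta>s$, since otherwise $\operatorname{err}_s=0$. Put
$$L=\log s,\qquad\lambda=\log L,\qquad\delta=e^{-\lambda^2},\qquad\eta=\beta/s>1 .$$
We write $\Pi_{\mathcal X}$ for the orthogonal projection onto $\mathcal X$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the trace norm. We use two published results.

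**Restricted invertibility** ([17], Theorem 2, with the identity operator). If $\Pi$ is an $m\times m$ orthogonal projection of rank $r$ and $1\le k<r$, there is a set $F$ of $k$ indices with
$$\Pi_{FF}\succeq \frac{(\sqrt r-\sqrt k)^2}{m}\,I .$$
In particular, for each integer $q\ge1$ there is a possibly empty $F$ with $|F|\ge r-q$ and $\Pi_{FF}\succeq(q/2m)^2I$.

**Sparsification** [2]. For every weighted graph Laplacian $Q$ on $n$ vertices, there is a weighted graph Laplacian $Q'$ on the same vertices, with at most $Cn$ edges, such that $Q/2\preceq Q'\preceq Q$.

### A.1 A norm for approximate sparsity

Let $\|X\|_{\rm abs}$ be the spectral norm of the entrywise absolute value of $X$. Define
$$\nu(R)=\max\{\|R\|,\ \|R\|_*/\eta\},\qquad \mathcal N(A)=\min_X\big\{\|X\|_{\rm abs}+\nu(A-X)\big\}.$$
Both $\|\cdot\|_{\rm abs}$ and $\nu$ dominate the spectral norm. The first is submultiplicative, and the second satisfies $\nu(ARB)\le\|A\|\nu(R)\|B\|$. Expanding a product therefore gives
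$$\mathcal N(AB)\le\mathcal N(A)\mathcal N(B).$$
The norm $\mathcal N$ is invariant under transposition and does not increase on passing to a submatrix. Moreover,
$$\mathcal N(A)\le s^5\|A\|\qquad\text{if }\operatorname{rank}A\le\beta s^4.\tag{S1}$$

Call $A$ *tame* if $\mathcal N(A)\le\exp(CL\log\lambda/\lambda)$. Sums and products of a bounded number of tame matrices are tame.

If $Z$ has $\beta$ columns and $\mathcal N(Z)\le\Lambda$, then the minimizing $X$ satisfies
$$\|Z-X\|_F^2\le\Lambda^2\beta/s,\qquad\sum_e\|X_e\|_1^2\le\Lambda^2\beta.\tag{S2}$$
The first bound uses $\|R\|_F^2\le\|R\|\|R\|_*$. The second follows by applying the absolute value of $X$ to the all-ones vector. Thus $J_s(Z)\le2\Lambda^2/s$, and it suffices to construct tame orthonormal bases.

### A.2 Useful lemmas

**Lemma S1.** *The projection $\Pi$ onto a terminal space with $|K|\le\beta s^4$ satisfies $\mathcal N(\Pi)\le CL$.*

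**Proof.** We may assume that $|K|\ge2$ and that there are no loops, since these give zero rows. Fix $\theta\in(0,1)$ and a positive probability vector $a$ on $E$. We first construct a symmetric $X$ such that
$$\|\Pi-X\|_*\le5\sqrt\theta\,|K|,\qquad\sum_{e,f}\sqrt{a_ea_f}\,|X_{ef}|\le4\log(1/\theta).\tag{S3}$$

*A heat-flow frame.* Let $H:\mathbb R^K\to\mathbb R^V$ be harmonic extension, which is a stochastic matrix. Put
$$d(y)=\sum_{e\ni y}a_e,\qquad\mu=H^\top d .$$
Then $\mu$ is positive and has total mass 2. We also regard it as a diagonal matrix. The Schur complement $Q=(DH)^\top DH$ is a graph Laplacian on $K$. Hence, for $x\in K$ and $t\ge0$, the function
$$u=u_{x,t}=He^{-t\mu^{-1}Q}\mathbf 1_x$$
takes values in $[0,1]$ and satisfies $\sum_yd(y)u(y)=\mu(x)$.

Let $T:L^2(K\times\mathbb R_+)\to\mathbb R^E$ have columns $\sqrt{2/\mu(x)}\,Du_{x,t}$. With $S=DH\mu^{-1}(DH)^\top$, we have
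$$TT^\top=\int_0^\infty2Se^{-2tS}\,dt=\Pi .$$

Let $\varphi\ge0$ be continuous and non-decreasing, and let $\Phi(r)=\int_0^r\varphi$. Since $u$ is harmonic off $K$, the quantity $\langle Du,Df\rangle$ depends only on $f|_K$. Therefore
$$-\frac{d}{dt}\sum_{y\in K}\mu(y)\Phi(u(y))=\langle Du,D\varphi(u)\rangle,$$
and integration gives
$$\int_0^\infty\langle Du,D\varphi(u)\rangle\,dt\le\mu(x)\varphi(1).\tag{S4}$$

*Truncation.* The decomposition $u=\min(u,\theta)+(u-\theta)_+$ splits $T$ as $T_0+T_1$. Set $X=T_1T_1^\top$.

For $\varphi(r)=\min(r,\theta)$ we have $\|D\varphi(u)\|^2\le\langle Du,D\varphi(u)\rangle$. So (S4) gives $\|T_0\|_F^2\le2\theta|K|$. Since $\|T\|_F^2=\operatorname{tr}\Pi\le|K|$,
$$\|\Pi-X\|_*\le2\|T\|_F\|T_0\|_F+\|T_0\|_F^2\le5\sqrt\theta\,|K|.$$

Now take $\varphi(r)=\log\max(r/\theta,1)$. For $r\ge r'\ge0$,
$$\big((r-\theta)_+-(r'-\theta)_+\big)^2\le r\,(r-r')\big(\varphi(r)-\varphi(r')\big).$$
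By Cauchy–Schwarz,
$$\Big(\sum_e\sqrt{a_e}\,\big|(D(u-\theta)_+)_e\big|\Big)^2\le\Big(\sum_ea_e\max_{y\in e}u(y)\Big)\langle Du,D\varphi(u)\rangle\le\mu(x)\langle Du,D\varphi(u)\rangle .$$
Multiply by $2/\mu(x)$, integrate using (S4), and sum over $x$. This proves the second inequality in (S3).

*Removing the dependence on $a$.* The symmetric matrices satisfying the first inequality in (S3) form a compact convex set. The left side of the second inequality is continuous, convex in $X$, and concave in $a$. By the minimax theorem, one $X$ satisfies (S3) for all $a$. For this $X$ we have $\|X\|_{\rm abs}\le4\log(1/\theta)$.

Take $\theta=(5s^5)^{-2}$. Then $\|\Pi-X\|_*\le\eta$ and $\|\Pi-X\|\le1+\|X\|_{\rm abs}\le CL$. ∎

The next lemma writes Löwdin's symmetric orthonormalization [12] as a superposition of projections.

**Lemma S2.** *A terminal space $\mathcal X$ with $|K|\le\beta s^4$ has an orthonormal basis $U$ with $\mathcal N(U)\le CL^2$.*

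**Proof.** Sparsify the Schur complement $Q$, and let $D'$ be the gradient of the resulting network on $K$. Define $W(DHf)=D'f$, and let $W$ vanish on $\mathcal X^\perp$. If $\Pi'$ projects onto $\operatorname{im}D'$, then $\Pi'/2\preceq WW^\top\preceq\Pi'$.

Apply restricted invertibility to $\Pi'$ with $q=\lceil\eta\rceil$. We obtain a set $F$ of at least $\dim\mathcal X-q$ rows such that $\Gamma=W_FW_F^\top$ satisfies $s^{-C}I\preceq\Gamma\preceq I$. The columns of $U_0=W_F^\top\Gamma^{-1/2}$ are orthonormal and lie in $\mathcal X$.

For $\rho>0$, the space $\{(x,\rho W_Fx):x\in\mathcal X\}$ is again a terminal space. It is obtained by adding the edges of $F$, which join terminals, with their conductances multiplied by $\rho^2$. The off-diagonal block of its projection is
$$R_\rho=\rho W_F^\top(I+\rho^2\Gamma)^{-1}.$$
By Lemma S1, $\mathcal N(R_\rho)\le CL$. Moreover,
$$U_0=\frac2\pi\int_0^\infty R_\rho\,\frac{d\rho}{\rho},\qquad\|R_\rho\|\le\min(\rho,\ s^C/\rho).$$
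For a large constant $C'$, the range $|\log\rho|>C'L$ contributes at most 1 to $\mathcal N(U_0)$, by (S1). The remaining range contributes at most $CL^2$.

Complete $U_0$ to an orthonormal basis. The additional columns number at most $q\le2\eta$, so they form a matrix with $\nu\le2$. ∎

**Lemma S3.** *The following hold for square matrices of size at most $\beta s^4$.*

(a) *If $\|R\|\le\delta^{1/5}$ and $\mathcal N(R)\le L^C$, then $(I-R)^{-1}$ and $(I-R)^{-1/2}$ are tame.*

(b) *Suppose that $A_t$ is continuous on $[0,7\lambda^2]$, with $\|A_t\|\le1$ and $\mathcal N(A_t)\le CL$. Then the propagator of $\dot z=A_tz$ over this interval is tame, and so is its inverse.*

**Proof.** (a) Both power series have coefficients bounded by 1. Truncate them at degree $n=\lceil C'L/\lambda^2\rceil$. The initial part has
$$\mathcal N\le(n+1)L^{Cn}=e^{O(L/\lambda)}.$$
By (S1), the remainder has $\mathcal N\le2s^5\delta^{n/5}$, which is at most 1 for large $C'$.

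(b) Put $\tau=7\lambda^2$ and expand the propagator in time-ordered integrals. The $j$-th term has spectral norm at most $\tau^j/j!$ and $\mathcal N$-norm at most $(CL\tau)^j/j!$. Truncate at $n=\lceil12L/\lambda\rceil$. The initial part has
$$\mathcal N\le(eCL\tau/n)^n\le(C\lambda^3)^n=e^{O(L\log\lambda/\lambda)}.$$
The remainder has spectral norm at most $2(e\tau/n)^n\le L^{-n/2}\le s^{-6}$, and (S1) applies. For the inverse, reverse time. ∎

### A.3 A tame basis for a Hodge pair

**Proposition S4.** *If a Hodge pair has a harmonic space of dimension $\beta$ and $|E|\le\beta\delta^{-4}$, then this space has a tame orthonormal basis.*

**Proof.** Let $q=\lceil\delta\beta\rceil\le2\delta\beta$. All the networks below have at most $|E|+1\le\beta s^4$ vertices.

*Step 1: reducing $\mathcal G$.* Restricted invertibility gives $F\subseteq E$ with
$$|F|\ge\dim\mathcal G-q,\qquad(\Pi_{\mathcal G})_{FF}\succeq\gamma I,\qquad\gamma=\delta^{10}/4 .$$
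Let $P$ be the coordinate projection onto $F$, and set
$$\mathcal G'=\mathcal G\cap\mathbb R^{E\setminus F},\qquad\mathcal B'=(I-P)\mathcal B .$$
This is a Hodge pair on $E\setminus F$, with $\dim\mathcal G'\le q$ and $\dim\mathcal B'\le\dim\mathcal B$. We show that its harmonic space $\mathcal H'$ has dimension $\beta$, and that a tame orthonormal basis $Z'$ of $\mathcal H'$ yields one of $\mathcal H$.

Consider the Hodge pairs
$$\mathcal G_t=e^{tP}\mathcal G,\qquad\mathcal B_t=e^{-tP}\mathcal B,$$
with harmonic spaces $\mathcal H_t$. Then
$$\mathcal H_t=e^{-tP}\mathcal G^\perp\ominus e^{-tP}\mathcal B,\qquad\mathcal H'=(I-P)\mathcal G^\perp\ominus(I-P)\mathcal B .$$
The choice of $F$ implies $\|(I-P)x\|^2\ge\gamma\|x\|^2$ for $x\in\mathcal G^\perp$. So for any subspace $\mathcal X\subseteq\mathcal G^\perp$, the spaces $e^{-tP}\mathcal X$ and $(I-P)\mathcal X$ have equal dimension, and their projections differ by at most $e^{-t}/\sqrt\gamma$.

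Apply this to $\mathcal G^\perp$ and to $\mathcal B$, at time $\tau=7\lambda^2$. We get $\dim\mathcal H'=\beta$, and the difference $R=\Pi_{\mathcal H_\tau}-\Pi_{\mathcal H'}$ has $\|R\|\le\delta$. Lemma S1 gives $\mathcal N(R)\le CL$.

The matrix $R^2$ commutes with both projections. On $\mathcal H'$ we have $I-R^2=\Pi_{\mathcal H'}\Pi_{\mathcal H_\tau}\Pi_{\mathcal H'}$. Hence
$$Z_\tau=\Pi_{\mathcal H_\tau}(I-R^2)^{-1/2}Z'$$
is an orthonormal basis of $\mathcal H_\tau$. It is tame by Lemma S3(a).

Now consider the equation
$$\dot z=(\Pi_{\mathcal B_t}-\Pi_{\mathcal G_t})Pz.\tag{S5}$$
For $v\in\mathcal G$ and $w\in\mathcal B$, differentiation shows that $\langle z,e^{tP}v\rangle$ and $\langle z,e^{-tP}w\rangle$ are constant. A solution starting in $\mathcal H$ therefore stays in $\mathcal H_t$. Its length is constant, because $\dot z\perp\mathcal H_t$.

The propagator thus maps $\mathcal H$ isometrically onto $\mathcal H_\tau$. By Lemmas S1 and S3(b), its inverse is tame. Applying this inverse to $Z_\tau$ gives a tame orthonormal basis of $\mathcal H$.

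*Step 2: reducing $\mathcal B$.* Repeat Step 1 with the two spaces exchanged. We may now assume that
$$k=\dim(\mathcal G\oplus\mathcal B)\le4\delta\beta,\qquad|E|=\beta+k .$$
If $k=0$, take $Z=I$.

*Step 3: taking the complement.* Lemma S2, applied to $\mathcal G$ and to $\mathcal B$, gives an orthonormal basis $U$ of $\mathcal G\oplus\mathcal B$ with $\mathcal N(U)\le CL^2$. Restricted invertibility, applied to $\Pi_{\mathcal H}=I-UU^\top$, gives a set $S$ of $k$ edges with
$$(\Pi_{\mathcal H})_{SS}\succeq\frac{(\sqrt\beta-\sqrt k)^2}{\beta+k}I\succeq(1-4\sqrt\delta)I .$$
Let $V\in\mathbb R^{E\times k}$ have the coordinate vectors of $S$ as its columns. Then $\|U^\top V\|\le2\delta^{1/4}$. Put
$$W=U+V,\qquad N=I+U^\top V,\qquad O=I-WN^{-1}W^\top .$$
Since $W^\top W=N+N^\top$, the matrix $O$ is orthogonal. Since $W^\top V=N$, we have $OV=-U$. The columns of $O$ indexed by $E\setminus S$ therefore form an orthonormal basis of $\mathcal H$. It is tame by Lemma S3(a). ∎

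### A.4 Proof of Theorem 2

Case 1 follows from Proposition S4 and (S2).

In case 2 we have $\mathcal B=0$. A pendant edge has a zero row and can be deleted. Two distinct edges $e,f$ meeting at a vertex of degree two can be replaced by one edge with $1/c=1/c_e+1/c_f$. The two old rows are then the multiples $\pm\sqrt{c/c_e}$ and $\pm\sqrt{c/c_f}$ of the new row. This correspondence preserves orthonormality, $\operatorname{err}_s$ and $J_s$. After all such reductions, each component that has an edge is a single loop or has minimum degree at least three. Hence $|E|\le3\beta$, and Proposition S4 applies.

In case 3, planar duality identifies $\mathcal G^\perp$ with the network space of the dual graph of the 1-skeleton, with reciprocal conductances. Let $K$ be the set of faces that are not 2-cells, including the unbounded face. Then $\mathcal B$ consists of the gradients of the functions vanishing on $K$. Hence $\mathcal H=\mathcal G^\perp\ominus\mathcal B$ is a terminal space with $|K|=\beta+1$. Lemma S2 and (S2) give $J_s(Z)\le CL^4/s$. ∎

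## B Proof of the bound for surfaces (Theorem 1)

Since $\beta>s$, the genus $g=\beta/2$ is at least two. The functions $\sigma_s$ and $\phi_s$ are homogeneous of degree two, so the statement depends only on the conformal class. Let $\mathcal H(M)$ be the space of harmonic 1-forms.

### B.1 A discretization that is uniform over all surfaces

We use primal and dual sampling, as in the covolume method [14]. Long necks need separate treatment, because their length is not bounded in terms of $g$.

**Lemma S5.** *There is an absolute $h_0>0$ with the following property. For $0<h\le h_0$ there are a Hodge pair on a set $E$ with $|E|\le C\beta h^{-3}$, an isometry $\Psi$ from $\mathcal H(M)$ onto its harmonic space, and a linear map $A$ from $\mathbb R^E$ to $L^2$ 1-forms, such that*
$$\|A\Psi\omega-\omega\|\le Ch\|\omega\|,\qquad\Big\|\sum_e|x_e|\,|A\mathbf 1_e|\Big\|_{L^2}\le C\|x\|\tag{S6}$$
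*for all $\omega\in\mathcal H(M)$ and $x\in\mathbb R^E$.*

**Proof.** We may assume that $1/h$ is an integer.

*Step 1: the metric.* Start from the hyperbolic metric in the conformal class. By the collar theorem [3, Chapter 4], there are at most $3g-3$ simple closed geodesics of length $\ell<1/2$, and they have disjoint collars. In conformal coordinates $(x,y)$, with $y\in\mathbb R/\mathbb Z$, a collar has the metric
$$\rho^2(dx^2+dy^2),\qquad\rho=\ell/\cos(\ell x),$$
and $\rho\ge2$ at its ends.

Replace $\rho$ by $\psi(\rho)$, where $\psi$ is a fixed smooth non-decreasing function equal to 1 on $[0,1]$ and to the identity on $[3/2,\infty)$. Since $|\rho'|=\rho\sqrt{\rho^2-\ell^2}$, the transition regions have uniformly controlled geometry. The new metric has injectivity radius at least $c$, and its curvature and each covariant derivative of its curvature are uniformly bounded. It consists of at most $3g-3$ flat cylinders of circumference 1 and a remainder of area at most $C\beta$.

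*Step 2: the cells.* Let $b=\lceil\log(1/h)\rceil+3$. Call a flat cylinder *long* if it has the form $[-b,r+b]\times\mathbb R/\mathbb Z$ with $r\ge1$. Its *core* is $(0,r)\times\mathbb R/\mathbb Z$. In each long cylinder, place sites at
$$\{-h,0,r,r+h\}\times h\mathbb Z/\mathbb Z .$$
Extend these to a maximal $h$-separated set of sites in the complement of the cores. There are at most $C\beta bh^{-2}$ sites. Let $V_u$ be the Voronoi cell in $M$ of the site $u$.

The cell of a site $(0,y)$ is the rectangle $[-h/2,r/2]\times[y-h/2,y+h/2]$, and similarly for $(r,y)$. Call all other sites *ordinary*. An ordinary cell is a star-shaped disc with
$$B(u,h/2)\subseteq V_u\subseteq \overline B(u,h).$$
Two bisectors belonging to the same site meet transversally, since three distinct unit vectors in a plane are affinely independent. The Voronoi diagram is therefore a cell decomposition with vertices of degree at least three. Euler's formula bounds its number of edges by $C\beta h^{-3}$.

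For each Voronoi edge $e^*$, let $e$ be the dual edge joining the two adjacent sites. Orient $e^*$ so that $e,e^*$ cross positively. Let $|e^*|$ be the length of $e^*$, and let $|e|$ be the length of the geodesic segment homotopic to $e$. At an endpoint $u$, let $n_e$ be the unit tangent of this segment, in the direction of its orientation. We claim that
$$\sum_{e\ni u}|e||e^*|\le C|V_u|,\qquad\Gamma_u:=\sum_{e\ni u}|e||e^*|\,n_en_e^\top\succeq c|V_u|\,I.\tag{S7}$$

For the rectangles this is immediate. An ordinary site has a bounded number of neighbors, at distances between $h$ and $2h$. In normal coordinates at $u$, each bisector has unit normal $n_e+O(h)$. So $\partial V_u$ has length at most $Ch$, which gives the first bound. Since $\partial V_u$ surrounds a disc of radius $h/2$, we also have $\sum_{e\ni u}|e^*||\langle n_e,\xi\rangle|\ge h$ for every unit vector $\xi$. Cauchy–Schwarz gives the second bound.

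Give $e$ the conductance $c_e=|e^*|/|e|$, and give $e^*$ the conductance $1/c_e$. Let $\mathcal G$ and $\mathcal B$ be the network spaces of the graph of sites and of the Voronoi graph, respectively. They form a Hodge pair whose harmonic space $\mathcal H$ has dimension $\beta$.

*Step 3: flattening forms on the cores.* On a long cylinder $\mathcal C$, write $\omega\in\mathcal H(M)$ as a constant form plus $df$, where $f$ is harmonic and has mean zero on each circle. By Fourier expansion, $f$ and its first two derivatives are at most $Ce^{-2\pi t}\|\omega\|_{L^2(\mathcal C)}$ at distance $t\ge1$ from the ends.

Take a cutoff $\chi$ with bounded derivatives, equal to 1 on $[-1,r+1]$ and supported in $[-2,r+2]$. Subtract $d(\chi f)$ on every long cylinder, and call the result $\omega'$. This closed form depends linearly on $\omega$, is cohomologous to $\omega$, and satisfies $\|\omega'-\omega\|\le Ch\|\omega\|$. Apply the same operation to $*\omega$. Where $\chi=1$, the form $\omega'$ is constant and $(*\omega)'=*\omega'$.

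For an ordinary site $u$, let $m_u$ be the $L^2$ norm of $\omega$ on a ball of small fixed radius about $u$. Add $\|\omega\|_{L^2(\mathcal C)}$ to $m_u$ if $u$ lies in the part $[-3,r+3]$ of a long cylinder $\mathcal C$. For the sites of the rectangles put $m_u=0$. Then
$$\sum_u|V_u|\,m_u^2\le C\|\omega\|^2.\tag{S8}$$
For ordinary $u$, interior estimates show that $\omega'$ and $(*\omega)'$ have $C^1$ norm at most $Cm_u$ on $B(u,3h)$. On the same ball, $|(*\omega)'-*\omega'|\le Chm_u$.

*Step 4: sampling.* Define
$$v_e=c_e^{1/2}\int_e\omega',\qquad w_e=c_e^{-1/2}\int_{e^*}(*\omega)' .$$
By Stokes' theorem, $v\perp\mathcal B$ and $w\perp\mathcal G$. Poincaré duality for the two dual decompositions gives
$$\langle v,w\rangle=\int_M\omega'\wedge(*\omega)'=\|\omega\|^2.$$
At either endpoint $u$ of $e$, both $v_e$ and $w_e$ equal
$$(|e||e^*|)^{1/2}\big(\omega'_u(n_e)+O(hm_u)\big).\tag{S9}$$
By (S7) and (S8), $\|v-w\|\le Ch\|\omega\|$. It follows that $\|v\|=(1+O(h))\|\omega\|$ and
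$$\|v-\Pi_{\mathcal H}v\|=\|\Pi_{\mathcal G}(v-w)\|\le Ch\|\omega\|.$$
Let $\Psi$ be the isometric factor in the polar decomposition of $\omega\mapsto\Pi_{\mathcal H}v$. It maps onto $\mathcal H$, and $\|\Psi\omega-v\|\le Ch\|\omega\|$.

*Step 5: reconstruction.* On $V_u$, let $Ax$ be the form obtained by radial parallel transport of the covector dual to
$$\Gamma_u^{-1}\sum_{e\ni u}(|e||e^*|)^{1/2}x_e\,n_e .$$
By (S7) and Cauchy–Schwarz, on $V_u$ we have
$$\sum_e|x_e||A\mathbf 1_e|\le C|V_u|^{-1/2}\Big(\sum_{e\ni u}x_e^2\Big)^{1/2}.$$
This proves the second bound in (S6), and in particular $\|A\|\le C$. By (S9), $|Av-\omega'|\le Chm_u$ on $V_u$. Together with (S8) and Steps 3 and 4, this proves the first bound. ∎

### B.2 Proof of Theorem 1

Apply Lemma S5 with $h_1=\delta$ and with $h_2=1/s$. Denote the resulting maps by $\Psi_j,A_j$, and the harmonic projections by $\Pi_j$. The first mesh is small enough for Proposition S4, which gives a tame orthonormal harmonic basis $Z_1$. The second mesh has the accuracy we need, and has at most $C\beta s^3$ edges.

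To transfer the basis, put
$$T=\Pi_2A_2^*A_1\Pi_1 .$$
The second bound in (S6) and Cauchy–Schwarz give $\|A_2^*A_1\|_{\rm abs}\le C$. By Lemma S1, $\mathcal N(T)\le CL^2$. The first bound in (S6) gives
$$T=\Psi_2(A_2\Psi_2)^*(A_1\Psi_1)\Psi_1^*=\Psi_2\big(I+O(\delta)\big)\Psi_1^* .$$
Thus $R=\Pi_1-T^\top T$ satisfies $R=\Pi_1R\Pi_1$, $\|R\|\le C\delta$ and $\mathcal N(R)\le CL^4$. Consequently
$$Z_2=T(I-R)^{-1/2}Z_1$$
is an orthonormal harmonic basis on the second mesh. It is tame by Lemma S3(a).

Let $z_i$ be the image under $\Psi_2^{-1}$ of the $i$-th column of $Z_2$. These forms are an orthonormal basis $Z$ of $\mathcal H(M)$. Put $\Lambda=\mathcal N(Z_2)$, choose $X$ for $Z_2$ as in (S2), and let $\xi_i$ be the image under $A_2$ of the $i$-th column of $X$. By (S2) and (S6),
$$\sum_i\|z_i-\xi_i\|^2\le C\beta h_2^2+C\|Z_2-X\|_F^2\le C\Lambda^2\beta/s,$$
$$\int_M\Big(\sum_i|\xi_i|\Big)^2\le C\sum_e\|X_e\|_1^2\le C\Lambda^2\beta .$$
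Use $(|\xi_i(p)|)_i$ as the competitor in the definition of $\phi_s(Z(p))$. This gives
$$\operatorname{err}_s(Z)\le2J_s(Z)\le C\Lambda^2/s\le\varepsilon(s).\qquad∎$$

## C Proofs of the lower bounds

### C.1 Proof of Proposition 3

We adapt the rearrangement argument of Nicola–Tilli [13] and Ramos–Tilli [15] to a closed surface. Put $a_1=4\pi s$ and $a_2=2a_1+4\pi$. Choose a closed oriented hyperbolic surface with systole greater than $a_2+4\pi$ and area greater than $2a_2+4\pi$. Such surfaces exist by [5].

*Isoperimetry.* Every smooth open set of area $a\le a_2$ and perimeter $P$ satisfies
$$P^2\ge a^2+4\pi a.\tag{S10}$$
This is clear if $P\ge a_2+4\pi$. Otherwise each boundary circle is contractible. It bounds a disc that satisfies the isoperimetric inequality (S10) of the hyperbolic plane. The discs have total area at most $P$. Their complement is connected, avoids the boundary of the set, and has area greater than $a_2$. The set therefore lies in the union of the discs, and (S10) follows from the subadditivity of $\sqrt{a^2+4\pi a}$.

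*Concentration of one form.* Let $\omega$ be a harmonic 1-form of norm 1, and put $u=|\omega|^2$. This function is real analytic and has zeros. Away from them, $\Delta\log u=-2$. Its distribution function $a(t)=\operatorname{area}\{u>t\}$ is continuous and strictly decreasing on $[0,\max u]$. Let $u^*$ be the inverse function.

At a regular value $t>0$, the divergence theorem gives
$$\int_{\{u=t\}}|\nabla\log u|=2a(t).$$
If $0<a(t)\le a_2$, the coarea formula, Cauchy–Schwarz and (S10) yield
$$-ta'(t)=\int_{\{u=t\}}\frac1{|\nabla\log u|}\ge\frac{P^2}{2a(t)}\ge\frac{a(t)+4\pi}2 .$$
So $u^*(a)(a+4\pi)^2$ is non-decreasing on $[0,a_2]$. With $\kappa=u^*(a_1)(a_1+4\pi)$, integration gives
$$\int_0^{a_1}u^*\le s\kappa,\qquad\int_{a_1}^{a_2}u^*\ge\kappa/2 .$$
Hence $\omega$ has energy at least $1/(2s+1)$ outside any set of area at most $4\pi s$.

*A whole basis.* The surface has area less than $2\pi\beta$. By (1), at least half of the sets $\Omega_i$ have area at most $4\pi s$. Therefore $\operatorname{err}_s(Z)\ge1/(4s+2)$. ∎

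### C.2 Proof of Proposition 4

We concentrate the metric conformally on a subset, a device of Colin de Verdière [7]. Let $N$ be the connected sum of $b$ copies of $\mathbb S^1\times\mathbb S^2$, so that $H_1(N;\mathbb Z)=\mathbb Z^b$. Let $M=N\times\mathbb T^{d-3}$, with a flat torus. The Künneth formula gives $\beta_k\ge b$ for $1\le k\le d-1$. Fix $\epsilon>0$ with $\epsilon^2\le1/\max_k\beta_k$.

*The metric.* Represent the classes $v\in\{\pm1\}^b$ by disjoint embedded circles in $N$, with disjoint closed tubular neighborhoods $T_v=\mathbb R/\mathbb Z\times D^2$. Let $T$ be their union. Choose a metric $g_0$ that is a product on each tube, with circle length 1 and disc area 1. For $\xi\in H^1(N;\mathbb R)$, choose a closed representative $\alpha_\xi$, linear in $\xi$, that equals $\langle\xi,v\rangle d\theta$ on $T_v$.

Use the metric $\varphi^2g_0$, where $\varphi$ is smooth, $0<\varphi\le1$, and $\varphi=1$ on $T$. The energy of a 1-form $\alpha$ is then $\int\varphi|\alpha|_{g_0}^2\,d\mathrm{vol}_{g_0}$. As $\varphi\to0$ outside $T$,
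$$\|\alpha_\xi\|^2\longrightarrow\|\alpha_\xi\mathbf 1_T\|^2=\sum_v\langle\xi,v\rangle^2=2^b\|\xi\|_2^2 .$$
The harmonic representative $\omega_\xi$ has at least this limiting energy, by Cauchy–Schwarz along the circles of each tube. Also,
$$\|\alpha_\xi-\omega_\xi\|^2=\|\alpha_\xi\|^2-\|\omega_\xi\|^2 .$$
We can therefore fix $\varphi$ so that $\|\omega_\xi-\alpha_\xi\mathbf 1_T\|\le\epsilon\|\omega_\xi\|$ for all $\xi$.

*No form concentrates.* Let $\rho_0$ be normalized volume on $T$. For uniformly distributed signs $v$, we have $\mathbb E\langle\xi,v\rangle^4\le3\|\xi\|_2^4$. So, by Cauchy–Schwarz, every harmonic 1-form of norm 1 satisfies
$$\int_\Omega|\omega|^2\le2\sqrt{3\rho_0(\Omega)}+2\epsilon^2$$
for every measurable $\Omega\subseteq N$. The Hodge star gives the same bound for 2-forms. Harmonic forms of degree 0 and 3 have constant length.

Let $\rho$ be the average of $\rho_0$ and normalized volume on $N$. In every degree, a harmonic form of norm 1 then satisfies
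$$\int_\Omega|\omega|^2\le5\sqrt{\rho(\Omega)}+2\epsilon^2.\tag{S11}$$

A harmonic form on $M$ is a pointwise orthogonal sum $\sum_I\omega_I\wedge dx^I$, with each $\omega_I$ harmonic on $N$. By Fubini's theorem and Jensen's inequality, (S11) holds on $M$ when $\rho$ is replaced by its product with the uniform measure on the torus.

Apply (S11) to each $z_i$ and $\Omega_i$. By (1) and the concavity of the square root,
$$1-\operatorname{err}_s(Z)\le5\sqrt{s/\beta_k}+2\epsilon^2\le7\sqrt{s/\beta_k}.\qquad∎$$
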